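# Identifying Regular Trace Languages by Queries: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Ferretti and Mauri. It states that isolating regular trace languages, over a fixed alphabet with a transitive concurrence relation, can be identified by membership and equivalence queries. The time is polynomial in the size of a generating DFA and in the length of positive counterexamples, and exponential in the length of negative ones. Our proof shows that this exponential allowance pays for an exhaustive search, and it applies to all regular trace languages. We also show that, under standard cryptographic assumptions, the bound cannot be made fully polynomial. For isolating languages over a transitive relation it can, if size is measured on the DFA of the ordered strings.

## 1 Introduction

In the study of learning by queries, the basic result on regular languages is the algorithm of [An87], here called DFAL, which identifies deterministic finite automata in polynomial time. Ferretti and Mauri [FM94a] adapted it to the *isolating* regular trace languages, some of which no finite automaton recognizes; see also [FM94b]. They select an *ordered string* in each trace, place these strings in a regular language by induction on a regular expression, estimate the size of its automaton, and translate the dialogue between DFAL and the teacher.

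Their main result is Theorem 5 of [FM94a]. It gives time polynomial in the number $n$ of states of a DFA generating the target and in the length of positive counterexamples. The sentences immediately before and after it specify an exponential dependence on the length of negative counterexamples.

We prove this result in Sections 3.1 and 3.2, with none of the above tools and no cited theorem. The only fact needed about traces is that equivalent strings have equal length. The method combines identification by enumeration [Go67] with a delaying argument of the kind discussed in [Pi89]. The idea of provoking a long counterexample to pay for computation is also known: it is the reason for requiring time bounds to hold at every moment of a run, as in [An90]. Our observation is that cofinite hypotheses force long *negative* counterexamples early enough to meet this requirement.

The resulting learner is not efficient, and we claim no polynomial bound on its number of queries. Section 3.3, on which the proof does not depend, shows that the size estimate of [FM94a] is incorrect, and that a fully polynomial bound in $n$ would contradict the cryptographic assumptions of [AK95]. It also proves the polynomial bound that ordered strings do provide.

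## 2 Definitions and Notations

Fix a finite alphabet $\Sigma$ and a *concurrence relation* $\theta\subseteq\Sigma\times\Sigma$. Constants and degrees of polynomials may depend on them. Two strings are equivalent if one can be turned into the other by exchanges $ab\leftrightarrow ba$ of adjacent letters, with $(a,b)\in\theta$. The class $[w]$ of a string $w$ is a *trace*. All its strings have the same length, which is the length of the trace. Traces are multiplied by $[u][v]=[uv]$.

A string language $L$ *generates* the trace language $[L]=\{[w]\mid w\in L\}$. A trace language is *regular* if it is generated by the language $L(A)$ of some DFA $A$.

A learner can ask two kinds of queries about an unknown regular trace language $T$.

- A *membership query* presents a string $w$ and asks whether $[w]\in T$.
- An *equivalence query* presents a DFA $A$ and asks whether $[L(A)]=T$. If so, $T$ is *exactly identified* and the run ends. Otherwise the teacher chooses a counterexample and returns any of its strings. The counterexample is *positive* if it lies in $T\setminus[L(A)]$, and *negative* if it lies in $[L(A)]\setminus T$.

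We write $n$ for the number of states of a DFA generating $T$; the learner is not told $n$. We write $m_+$ and $m_-$ for the greatest lengths of the positive and of the negative counterexamples received so far, or $0$ if there are none. Time bounds must hold for every teacher and at every moment of the run. The bound of [FM94a] is then

$$\mathrm{poly}(n,m_+)\cdot 2^{O(m_-+1)}.$$

## 3 Main Results

Until Section 3.3, the relation $\theta$ is arbitrary and $T$ is any regular trace language.

### 3.1 Choosing a Hypothesis

We use a hypothesis that is correct on short strings and accepts all long ones. For $\ell\ge0$, let

$$H_\ell=\{w\in\Sigma^\star \mid [w]\in T \text{ or } |w|>\ell\}.$$

**Lemma 1.** *A DFA for $H_\ell$ can be built by membership queries in time $2^{O(\ell+1)}$. Every counterexample to it is negative and has length greater than $\ell$.*

*Proof.* Take as states the strings of length at most $\ell$, together with an accepting sink, and start from the empty string. The letter $a$ leads from $w$ to $wa$ if $|w|<\ell$, and to the sink otherwise. One membership query decides whether $w$ is accepting.

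Since equivalent strings have equal length, $[H_\ell]=T\cup\{t\mid |t|>\ell\}$. This gives the second assertion. □

### 3.2 Identifying Regular Trace Languages

Encode DFA's in binary by listing their transitions and accepting states. The learner performs the following stage for $\ell=0,1,2,\ldots$, until an equivalence query succeeds.

1. Ask an equivalence query for each DFA whose code has length $\ell$.
2. Build the DFA for $H_\ell$ and ask an equivalence query for it.

**Theorem 2.** *For any fixed $\Sigma$ and $\theta$, this learner exactly identifies every regular trace language, in time $(m_++1)\,2^{O(m_-+1)}$. In particular, isolating regular trace languages over a transitive relation, generated by a DFA of $n$ states, can be exactly identified in time $\mathrm{poly}(n,m_+)\cdot2^{O(m_-+1)}$.*

*Proof.* Some DFA generates $T$, so step 1 ensures that the run ends with a correct hypothesis.

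Throughout stage $\ell$ we have $\ell\le m_-$. This is clear for $\ell=0$. For $\ell>0$ the query for $H_{\ell-1}$ has failed, and Lemma 1 applies.

Stages $0,\ldots,\ell$ take $2^{O(\ell+1)}$ steps and queries, apart from reading counterexamples, each of length at most $m_++m_-$. The time used so far is therefore at most

$$(m_++m_-+1)\,2^{O(\ell+1)}, \tag{1}$$

and $\ell\le m_-$ gives the bound. □

This completes the proof of the theorem of Ferretti and Mauri. Since $xy\le x^2+y^2$, the bound also holds with the polynomial and the exponential terms added rather than multiplied.

### 3.3 Removing the Exponential Term

The question left open in [FM94a] is whether the dependence on $m_-$ can be reduced. The answer depends on how the size of $T$ is measured. We first recall the notions of that paper.

Let $\theta$ be *transitive*: $\Sigma$ is partitioned into cliques, and two distinct letters commute exactly when they lie in the same clique. Exchanges act only inside the maximal one-clique blocks of a string. Hence a trace factors uniquely into nonempty commutative *monomials*, adjacent ones coming from different cliques.

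Fix an order on $\Sigma$. The *ordered string* of a monomial $a_1^{e_1}\cdots a_k^{e_k}$, with $a_1<\dots<a_k$, is $(a_1^{e_1/g}\cdots a_k^{e_k/g})^g$, where $g=\gcd(e_1,\ldots,e_k)$. The ordered string $os(t)$ of a trace $t$ is the concatenation of those of its monomials.

Call a pair of traces $(s,t)$ *separated* if no letter in the last monomial of $s$ commutes with a different letter in the first monomial of $t$. A regular expression over finite sets of traces is *isolating* if, whenever one of its products or closures joins two traces, they form a separated pair, except that a closure may join any trace to itself. The language it defines is also called isolating. In particular, finite languages are isolating.

For the negative result, let $\Sigma=\{a,b,0,1\}$, with cliques $\{a,b\},\{0\},\{1\}$. Given finite sets $U_1,\ldots,U_k\subseteq\{0,1\}^\star$ with union $U$, put

$$L=\bigcup_{i=1}^k a^i b\,a^{k-i}\,U_i,\qquad T=[L]=[a^kb\,U]. \tag{2}$$

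The $k$ prefixes are distinct and of equal length. So $L$ has a DFA made of $O(k^2)$ states that read the prefix, followed by DFA's for the sets $U_i$.

For example, let $U_i=\{w\in\{0,1\}^{2k}\mid w_i=w_{k+i}=1\}$, so that $n=O(k^2)$. For binary $w$, the string $a^kb\,w$ is ordered. A DFA that agrees with $T$ on ordered strings must therefore reach different states on the $2^k$ strings $a^kb\,u$ with $u\in\{0,1\}^k$: if two choices of $u$ differ at position $i$, the suffix $0^{i-1}10^{k-i}$ distinguishes them. Thus the polynomial estimate on the number of states, used in [FM94a] just before Theorem 5, fails.

To exclude other algorithms we use a theorem of [AK95]: *if testing quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers is intractable, then finite unions of DFA's are not polynomially predictable with membership queries.* Here a predictor is given a bound $k$ on the total size of the automata, a length bound $r$, and $\varepsilon>0$. It may ask membership queries and draw labelled examples from an unknown distribution on binary strings of length at most $r$. It must classify a fresh example with error probability at most $\varepsilon$, in time polynomial in $k$, $r$ and $1/\varepsilon$.

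**Theorem 3.** *Under any of these three assumptions, the finite trace languages over the above alphabet and relation cannot be exactly identified in time polynomial in $n$, $m_+$ and $m_-$.*

*Proof.* From such a learner we build a predictor. Adding empty languages if necessary, regard the unknown union as having $k$ members. Let $U_i$ consist of the strings of length at most $r$ in the $i$-th member. Run the learner on the target (2), for which $n$ is polynomial in $k$ and $r$. A membership query for $T$ needs at most one membership query for the union.

A hypothesis $A$ classifies $w$ as positive if $[a^kb\,w]\in[L(A)]$. This is tested by running $A$ on the $k+1$ strings $a^iba^{k-i}w$, $0\le i\le k$. At each equivalence query, draw $N$ examples. If some $w$ among them is misclassified, return the counterexample $[a^kb\,w]$. Otherwise stop and predict with $A$. This is the sampling method of [An87].

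All counterexamples returned are valid and have length at most $k+r+1$. So the learner takes at most $P$ steps, with $P$ polynomial in $k$ and $r$. The probability of stopping with a hypothesis of error above $\varepsilon/2$ is at most $P(1-\varepsilon/2)^N$. For $N=\lceil(2/\varepsilon)\ln(2P/\varepsilon)\rceil$ this is at most $\varepsilon/2$. □

Under these assumptions, then, Theorem 5 of [FM94a] would be false if read without its allowance for negative counterexamples.

A polynomial bound does hold in terms of the automaton for $os(T)$. The next lemma completes, in a sharper form, the induction sketched in [FM94a].

**Lemma 4.** *If $\theta$ is transitive and $T$ is isolating, then $os(T)$ is regular.*

*Proof.* The map $os$ is multiplicative on any product of nonempty traces whose consecutive factors are separated. Indeed, two monomials meeting at a junction either come from different cliques or are powers of the same letter. In an induction on the expression this settles products, while finite sets and unions are immediate.

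Consider a closure $S^\star$, where $os(S)$ is regular. We may remove the empty trace from $S$. Let $D$ be the set of $d\in S$ for which $(d,d)$ is not separated. Distinct $d,d'\in D$ have different sets of letters in their first monomials, since $(d,d')$ is separated and $(d,d)$ is not. So $D$ is finite.

If $d\in D$ is a monomial, then $os(d^+)=os(d)^+$. Otherwise $d=uvw$, where $u$ and $w$ are its first and last monomials. They come from the same clique, so $v$ is nonempty, and $os(d^+)=os(uv)\,os(wuv)^\star\,os(w)$.

Divide any product of elements of $S$ into blocks, namely maximal runs $d^j$ with $d\in D$ and single elements of $S\setminus D$. Consecutive blocks are separated, because the first and last monomials of $d^j$ use the same letters as those of $d$. Let $R$ be the regular language over $D\cup\{\#\}$ of the words with no factor $dd$, $d\in D$. Then $os(S^\star)$ is the image of $R$ under the regular substitution $d\mapsto os(d^+)$, $\#\mapsto os(S)\setminus os(D)$. □

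Recall from [An87] that DFAL identifies a regular string language in time polynomial in the size of its minimal DFA and in the length of the longest counterexample received. We run it on normal forms, as is done in [FM94a] and, for message sequence charts, in [BKKL10]. Negative counterexamples are treated by the prefix technique of [BMS89].

**Theorem 5.** *For fixed $\Sigma$ and transitive $\theta$, isolating languages $T$ can be exactly identified in time polynomial in $p$, $m_+$ and $m_-$, where $p$ is the number of states of the minimal DFA for $os(T)$. A single learner meets both this bound and that of Theorem 2.*

*Proof.* Run DFAL with target $os(T)$. Answer yes to a membership query $w$ exactly when $w=os([w])$ and $[w]\in T$. Pass each hypothesis $A$ to the teacher. For a positive counterexample $t$, return $os(t)$, which lies in $os(T)\setminus L(A)$.

For a negative counterexample $t$, return a string of $t$ accepted by $A$; one exists, and it lies outside $os(T)$. To find it, consider the pairs $(u,q)$, where $u$ is a left factor of $t$ and $q$ is a state of $A$. A letter $x$ leads from $(u,q)$ to $(u[x],\delta_A(q,x))$ whenever $u[x]$ is again a left factor of $t$. Search for a path from the empty trace and the initial state to $t$ and an accepting state. A left factor consists of some initial monomials of $t$ and a divisor of the next one, so there are at most $(|t|+1)^{|\Sigma|+1}$ of them. The search thus takes polynomial time, which proves the first assertion.

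For the second, add the next $2^\ell$ steps of this learner to stage $\ell$ of Section 3.2. Estimate (1) and the proof of Theorem 2 are unaffected. When stage $\ell$ begins, the added learner has already taken $2^\ell-1$ steps. Hence $2^\ell$, and with it (1), is bounded by a polynomial in $p$, $m_+$ and $m_-$. □

We leave open whether a comparable measure of size gives polynomial identification for regular trace languages that are not isolating.
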